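\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\w}{\mathbf w}
\newcommand{\bw}{\bar{\mathbf w}}
\newcommand{\hw}{\hat{\mathbf w}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\y}{\mathbf y}
\newcommand{\kc}{k^{\circ}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\supp}{supp}

\title{Interactive Greedy Group Selection under an Additive Sparsity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interactive greedy algorithm of Qian et al.\ lets an operator add any group whose gain is within a factor $\lambda$ of the best. To recover $\bar k$ groups at restricted condition number $\kappa$, its guarantee needs strong convexity on order $\kappa^3\bar k/\lambda$ groups, and its error bounds carry a factor $\kappa^2/\lambda$. Other methods, which have no operator, need order $\kappa\bar k$. We give a forward-backward algorithm for general convex criteria that needs only $\bar k+O(\kappa\kc/\lambda)$ groups. Here $\kc\le\bar k$ is, within a factor of two, the largest number of relevant groups of comparable norm, and it is bounded for geometrically decaying signals. The estimation and selection bounds contain neither $\kappa$ nor $\lambda$, and exact recovery is guaranteed at any signal level above the identifiability limit. Lower bounds show that the term $\kappa\kc/\lambda$, the number of operator queries, and the estimation and selection errors have optimal order. We also prove the original guarantee, for the original algorithm, under a weaker condition.
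\end{abstract}

\noindent{\small{\bf Key Words:} backward elimination, group sparsity, restricted condition number, stepwise selection, support recovery}

\section{Introduction}

Let $Q:\mathbb R^p\to\mathbb R$ be a convex differentiable criterion, such as a least squares loss or a negative log-likelihood. The coordinates are divided into disjoint groups indexed by $G=\{1,\dots,m\}$. We write $\w_g$ for the part of $\w$ in group $g$, $\supp(\w)$ for the set of nonzero groups, and $\|\w\|_{G,\infty}=\max_g\|\w_g\|$. The target is the fit that would be computed if the set $\bar G$ of relevant groups were known,
\begin{equation}\label{eq:target}
\bw=\operatorname*{argmin}_{\supp(\w)\subset\bar G}Q(\w).
\end{equation}
We take $\bar G=\supp(\bw)$ and put $\bar k=|\bar G|\ge1$ and $a_g=\|\bw_g\|$. The noise is measured by a number $\eta\ge\|\nabla Q(\bw)\|_{G,\infty}$.

\citet{qian} approach $\bw$ with an interactive greedy algorithm (IGA). At each forward step a human operator chooses among the groups whose gain is at least $\lambda$ times the largest gain, and backward steps remove redundant groups. Their main result, Theorem~4.1, bounds the estimation, criterion and selection errors by the number of relevant groups with weak signal. It assumes that $Q$ is $\mu$-strongly convex on every set of $s$ groups. The required $s$ matters because $\mu$ decreases with $s$, and vanishes in regression once $s$ groups contain more features than there are observations.

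Let $L$ be the smoothness constant of $Q$ along one group, and let $\kappa=L/\mu$. In the existing theory a power of $\kappa$ multiplies $\bar k$ in the required $s$. We show that $\kappa$ need only multiply the \emph{width}
\begin{equation}\label{eq:width}
\kc=\sup_{t>0}W(t),\qquad W(t)=\sum_{g\in\bar G:\,a_g<t}\frac{a_g}{t}.
\end{equation}
If the norms are sorted as $a_1\ge\dots\ge a_{\bar k}$, then $\kc=\max_j\sum_{i\ge j}a_i/a_j$, so $1\le\kc\le\bar k$. Summing over dyadic intervals shows that $\kc$ is within a factor of two of the largest number of norms in an interval $[t/2,t)$. It equals $\bar k$ for equal norms, and it is at most $1/(1-r)$ if $a_{i+1}\le ra_i$ for some $r<1$.

\section{Related Work and Contribution}

\subsection{Related Work}

IGA extends the FoBa algorithm of \citet{foba} and its version for convex losses \citep{liu}. Write $\kappa(s)$ for the condition number with smoothness measured on $s$ groups, which is at least the one measured on a single group. \citet{qian} require
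\begin{equation}\label{eq:old}
s>\bar k+2(\bar k+1)\,\kappa(s)^2\bigl(\sqrt{\kappa(s)}+1\bigr)^2/\lambda .
\end{equation}

Better orders are known for single features and no operator. Orthogonal matching pursuit (OMP) needs order $\kappa\bar k$ up to a logarithm \citep{omp,somani}. Adaptively regularized hard thresholding (ARHT) needs $O(\kappa\bar k)$ \citep{arht}. For the worst-case problem of matching the best sparse objective value, \citet{lin} show under a small-set expansion hypothesis that the exponent of $\kappa$ cannot be lowered in polynomial time. \citet{arht} also report a support size $\bar k+O(\kappa^2)$ from \citet{shen}. These thresholding results recover a superset of the support. Their signal conditions involve the Euclidean norm of at least $\bar k$ gradient entries, which can be as large as $\sqrt{\bar k}\,\eta$.

Concave penalization reaches signals of order $\eta/\mu$. The minimax concave penalty, and the observation that it can preserve convexity on sparse supports, are due to \citet{mcp}; see \citet{huang} for groups. Multi-stage convex relaxation for least squares needs $s$ of order $\kappa(s)\bar k$ \citep{multi}. Path-following methods need order $\kappa(s)^2\bar k$ \citep{wang,zhao}. The second of these activates coordinates greedily along a geometric sequence of penalties, and is the closest algorithm to ours. \citet{feng} work under restricted eigenvalue conditions. Table~\ref{tab} collects the main comparisons.

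\begin{table}[ht]
\caption{Requirements for support recovery, up to absolute constants.}\label{tab}
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Order $s$ & Signal level & Reference\\
\midrule
IGA & $\kappa(s)^3\bar k/\lambda$ & $\kappa\eta/(\sqrt\lambda\,\mu)$ & \citet{qian}\\
Path following & $\kappa(s)^2\bar k$ & $\eta/\mu$ & \citet{zhao}\\
Multi-stage & $\kappa(s)\bar k$ & $\eta/\mu$ & \citet{multi}\\
ARHT (superset) & $\kappa\bar k$ & up to $\sqrt s\,\eta/\mu$ & \citet{arht}\\
\midrule
IGA & $\bar k+\kappa\min(\bar k,\kappa\kc)/\lambda$ & $\kappa\eta/(\sqrt\lambda\,\mu)$ & Theorem~\ref{thm:iga}\\
MIGA & $\bar k+\kappa\kc/\lambda$ & $\eta/\mu$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

It is also known that decay of the coefficients helps OMP \citep{davenport,herzet}. Those results use small isometry or coherence constants to ensure that no wrong feature is ever chosen. In our setting the condition number is arbitrary and most choices may be wrong.

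\subsection{Our Contribution}

This review leaves three questions. Can backward steps bring the required order below $\kappa\bar k$? Must the operator's freedom reduce accuracy? Which costs of interaction are unavoidable?

\begin{itemize}
\item We propose a multiscale version of IGA, called MIGA, which needs $s=\bar k+O(\kappa\kc/\lambda)$. For constant $\lambda$ this is never of larger order than $\kappa\bar k$, and for bounded width it is smaller by a factor of order $\min(\kappa,\bar k)$. The result covers designs on which the condition $s\ge\kappa\bar k$ fails and the restricted eigenvalue is arbitrarily small.
\item The factor $\kappa^2/\lambda$ disappears from all three error bounds of \citet{qian}. The boundary between weak and strong groups may be any $\gamma>\eta/\mu$, and recovery is impossible at $\eta/\mu$.
\item Interaction has two unavoidable costs: the term $\kappa\kc/\lambda$ in the assumption, and order $\kappa\bar k/\lambda$ queries to the operator. MIGA attains both. A method without deletions can be forced to hold order $\kappa\bar k/\lambda$ groups even when the width is bounded.
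\end{itemize}

\section{Our Proposal}

\subsection{A Heuristic Example}

Suppose that the relevant features are orthogonal, with coefficients $1,\frac12,\frac14,\dots$, and that each has about $\kappa/\lambda$ irrelevant features correlated with it. An operator may select all of these decoys before the feature itself. Forward selection then accumulates $\kappa\bar k/\lambda$ decoys. However, the decoys of the large coefficients are useless by the time the small ones are being fitted, so it should be possible to discard them first.

In a general design their coefficients do not vanish, because the smaller relevant groups are still missing. When groups of norm $t$ are being fitted, forward gains can be as small as $\mu^2t^2/L$. The backward rule of IGA is then only certain to remove coefficients of order $t/\kappa$. We instead remove every group of norm at most $t/2$ at once. This may raise the criterion considerably. The main point of the analysis is that the number of forward steps needed afterwards depends on the groups that are missing, and not on how far the criterion rose.

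\subsection{MIGA Algorithm}

Choose $\gamma>\eta/\mu$ and set
\[
\eps=1-\frac{\eta}{\mu\gamma}\in(0,1],\qquad \nu=\eps\mu .
\]
For $\eta>0$ the default is $\gamma=2\eta/\mu$, which gives $\eps=1/2$. To keep irrelevant groups from fitting noise, we refit with the group minimax concave penalty:
\[
F(\w)=Q(\w)+\sum_{g\in G}P(\|\w_g\|),\qquad P(b)=\eta\int_0^b(1-x/\gamma)_+\,dx,
\qquad \w^S=\operatorname*{argmin}_{\supp(\w)\subset S}F(\w).
\]
Every refit that occurs is a strongly convex problem (Lemma~\ref{lem:basic}). As in \citet{qian}, we take refits to be exact. The score of $g\notin S$ is
\begin{equation}\label{eq:score}
d_g(S)=F(\w^S)-\min_{\supp(\bu)\subset\{g\}}F(\w^S+\bu).
\end{equation}
Put $d(S)=\max_{g\notin S}d_g(S)$ and $d(G)=0$. When $\eta=0$, the refits and scores are those of IGA.

\begin{algorithm}[ht]
\caption{MIGA algorithm.}\label{alg}
\begin{algorithmic}[1]
\STATE Let $J\ge0$ be the least integer with $d(\emptyset)\le\nu^2(2^J\gamma)^2/(8L)$.
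\STATE Set $t_i=2^{J-i}\gamma$ for $0\le i\le J$, $t_{J+1}=\gamma$, and $S=\emptyset$.
\FOR{rounds $i=1,\dots,J+1$}
\STATE $S\leftarrow\{g\in S:\|\w^S_g\|>t_{i-1}/2\}$ \hfill(backward step)
\WHILE{$d(S)>\nu^2t_i^2/(8L)$}
\STATE The operator chooses any $g\notin S$ with $d_g(S)\ge\lambda d(S)$.
\STATE $S\leftarrow S\cup\{g\}$ \hfill(forward step)
\ENDWHILE
\ENDFOR
\STATE Return $\hw=\w^S$ and $\hat G=\{g:\|\hw_g\|>\gamma/2\}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses $L$, $\mu$ and $\eta$, as does the threshold in the theorem of \citet{qian}. It does not use $\bar k$ or $\kc$.

\subsection{Gradient-Based MIGA Algorithm}

The analysis uses only the following property of the scores:
\begin{equation}\label{eq:sandwich}
\frac{(\|\nabla_gQ(\w^S)\|-\eta)_+^2}{2L}\le d_g(S)\le F(\w^S)-F(\w^{S\cup\{g\}}).
\end{equation}
The score \eqref{eq:score} has this property, by the smoothness condition \eqref{eq:smooth} below and $P(b)\le\eta b$. We may therefore use the left side of \eqref{eq:sandwich} as the score. One gradient then gives all the scores, and Theorem~\ref{thm:main} holds unchanged.

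\section{Theoretical Results}

\subsection{A General Setting}

Let $\mathcal D=\{\w:Q(\w)\le Q(\mathbf 0)\}$. This convex set contains $\bw$ and every refit.

\begin{assumption}\label{ass}
There are $0<\mu\le L$ and an integer $s$ such that, for $\w,\w'\in\mathcal D$,
\begin{align}
Q(\w+\bu)&\le Q(\w)+\langle\nabla Q(\w),\bu\rangle+\tfrac L2\|\bu\|^2
&&\text{if }|\supp(\bu)|\le1,\label{eq:smooth}\\
Q(\w')&\ge Q(\w)+\langle\nabla Q(\w),\w'-\w\rangle+\tfrac\mu2\|\w'-\w\|^2
&&\text{if }|\supp(\w)\cup\supp(\w')|\le s.\label{eq:rsc}
\end{align}
\end{assumption}

In the notation of \citet{qian}, $L$ and $\mu$ are $\varphi_+(1)$ and $\varphi_-(s)$, with the region containing the iterates made explicit. We assume no separate bound on $\varphi_+(s)$. Write $A\triangle B$ for the symmetric difference of two sets.

\begin{theorem}\label{thm:main}
Let $\lambda\in(0,1]$, $\eta\ge\|\nabla Q(\bw)\|_{G,\infty}$ and $\gamma>\eta/\mu$. Suppose Assumption~\ref{ass} holds with
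\begin{equation}\label{eq:new}
s\ge\bar k+\frac{66\,\kappa\kc}{\lambda\eps^2}.
\end{equation}
Put $\Delta=|\{g\in\bar G:a_g<\gamma\}|$, and note that $W(\gamma)\le\Delta$. Whatever the operator chooses, Algorithm~\ref{alg} has the following properties:
\begin{itemize}
\item it makes at most $96\kappa\bar k/(\lambda\eps^2)$ forward steps in total, and never holds more than $64\kappa\kc/(\lambda\eps^2)$ irrelevant groups;
\item $\|\hw-\bw\|^2\le2\gamma^2W(\gamma)/\eps$;
\item $Q(\hw)-Q(\bw)\le\mu\gamma^2W(\gamma)/\eps$;
\item $|\hat G\triangle\bar G|\le\Delta+8W(\gamma)/\eps$, and $|\supp(\hw)\setminus\bar G|\le64\kappa W(\gamma)/(\lambda\eps^2)$.
\end{itemize}
In particular, $\hw=\bw$ and $\hat G=\bar G$ if $\min_{g\in\bar G}a_g\ge\gamma$.
\end{theorem}

For comparison, take $\eta=\|\nabla Q(\bw)\|_{G,\infty}>0$ and $\gamma=2\eta/\mu$. The constants behind Theorem~4.1 of \citet{qian} are given in their Theorem~A.1, and the two results read as follows.
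\[
\begin{array}{lcc}
\toprule
&\text{IGA}&\text{MIGA}\\
\midrule
\Delta\text{ counts norms below}&8\sqrt2\,\kappa\eta/(\sqrt\lambda\,\mu)&2\eta/\mu\\
\text{squared distance to }\bw&128\,\kappa^2\eta^2\Delta/(\lambda\mu^2)&16\,\eta^2\Delta/\mu^2\\
\text{excess criterion}&16\,\kappa^2\eta^2\Delta/(\lambda\mu)&8\,\eta^2\Delta/\mu\\
\text{selection errors}&(2+16\kappa^2/\lambda)\Delta&17\Delta\\
\bottomrule
\end{array}
\]
The last entry refers to the thresholded set $\hat G$. For the support of $\hw$ itself, the improvement is a factor of order $\kappa$. The first claim of Theorem~\ref{thm:main} counts all forward steps, including those later undone, while the earlier theorem bounds the size of the final model.

The same tools weaken \eqref{eq:old} for IGA itself. We recall that algorithm in Supplement~\ref{sec:A}.

\begin{theorem}\label{thm:iga}
Run IGA with a threshold $\delta>0$ such that $\delta\ge8L\eta^2/(\lambda\mu^2)$. Suppose Assumption~\ref{ass} holds with
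\[
s\ge\bar k+2+\frac\kappa\lambda\min\{5\bar k,\ 28\kappa\kc\}.
\]
Put $\Delta'=|\{g\in\bar G:a_g^2<8\kappa\delta/\mu\}|$. Then IGA terminates, and its output $\w$ and selected set $S$ satisfy $|S|\le5\kappa\bar k/\lambda$ and
\[
\|\w-\bw\|^2\le\frac{7\kappa\delta\Delta'}{\mu},\qquad
Q(\w)-Q(\bw)\le\kappa\delta\Delta',\qquad
|S\triangle\bar G|\le\Bigl(2+\frac{7\kappa^2}{\lambda}\Bigr)\Delta'.
\]
\end{theorem}

Condition \eqref{eq:old} implies the condition on $s$ above, so Theorem~\ref{thm:iga} strengthens the earlier theorem with no change to the algorithm or its threshold.

\subsection{Lower Bounds}

An \emph{interactive procedure} maintains a set $S$, initially empty, and a vector $\w$ supported in $S$. It may delete groups and replace $\w$ by any vector supported in $S$, with unlimited computation. A group enters $S$ only through a query. In a query, the operator picks a group outside $S$ whose gain $Q(\w)-\min_{\supp(\bu)\subset\{g\}}Q(\w+\bu)$ is at least $\lambda$ times the largest gain outside $S$. IGA is such a procedure, and so is MIGA when $\eta=0$.

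\begin{theorem}\label{thm:lower}
Fix $a_1\ge\dots\ge a_{\bar k}>0$, $\lambda\in(0,1]$ and an integer $N\ge1$. In (a) and (b) the criterion is least squares, the groups are single features, $\eta=0$, $L=1$, and the nonzero entries of $\bw$ are the $a_i$.
\begin{itemize}
\item[(a)] If $\lambda\le\kc/4$, there is a problem on which Assumption~\ref{ass} holds with $s\ge\bar k+\kappa\kc/(5\lambda)$ for every $s\ge5\bar k+3\kc/\lambda$, and an operator for which some relevant group never enters any interactive procedure that always holds fewer than $N$ groups.
\item[(b)] If $\lambda\le1/2$, there is a problem on which Assumption~\ref{ass} holds for all $s$ with $\kappa=3+2\lambda N$, and an operator for which every interactive procedure admits at least $(\kappa-3)\bar k/(2\lambda)$ irrelevant groups before all relevant groups have entered.
\item[(c)] Let $\mu,\eta>0$, $\gamma>\eta/\mu$ and $1\le\Delta\le\bar k$. There is one criterion with $L=\mu$ for all $s$ that has two targets \eqref{eq:target} of the following kind. Each has $\|\nabla Q(\bw)\|_{G,\infty}=\eta$, $\Delta$ groups of norm $\eta/\mu$, and $\bar k-\Delta$ groups of norm $\gamma$. Every vector is at squared distance at least $\eta^2\Delta/(2\mu^2)$ from one of them, and every set makes at least $\Delta$ selection errors for one of them.
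\end{itemize}
\end{theorem}

Since $N$ is arbitrary, part (a) shows that the constant $66$ in \eqref{eq:new} cannot be replaced by $1/5$, for any profile of norms with $\kc\ge4\lambda$ and any rules for refitting and deletion. In particular, for equal norms no bound of the form $\bar k+O(\kappa^2)$ is possible for these procedures. Part (b) matches the number of forward steps in Theorem~\ref{thm:main}, and a procedure without deletions must hold all of those groups at once. Part (c) shows that $\eta/\mu$ is the exact limit on the signal level. It also shows that, for fixed $\eps<1$, the estimation and selection bounds have optimal order in $\eta/\mu$ and $\Delta$.

The next result separates \eqref{eq:new} from the earlier conditions.

\begin{theorem}\label{thm:sep}
Let $\bar k>5000$ and $N\ge2\bar k$. There is a design $X$ with $\bar k+N$ unit columns such that $Q(\w)=\frac12\|\y-X\w\|^2$, with $\bar G=\{1,\dots,\bar k\}$, has the following properties.
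\begin{itemize}
\item Assumption~\ref{ass} and \eqref{eq:new} hold with $s=2\bar k+3200$ whenever $\kc\le2$, $\lambda=1$ and $\eps\ge1/2$.
\item Assumption~\ref{ass} cannot hold with $s\ge\kappa\bar k$ for any $2\bar k\le s\le\bar k+N$.
\item Some $\mathbf h$ with $\|\mathbf h_{\bar G}\|=1$ and $\|\mathbf h_{G\setminus\bar G}\|_1\le\|\mathbf h_{\bar G}\|_1$ has $\|X\mathbf h\|^2\le2500/N$. Thus the restricted eigenvalue tends to zero as $N\to\infty$.
\end{itemize}
\end{theorem}

\subsection{Sparse Linear Model}

Let $\y\sim N(X\w^*,\sigma^2I_n)$ with $\sigma>0$, and let $Q(\w)=\|\y-X\w\|^2/(2n)$. Suppose the groups have size at most $q$ and $\bar G=\supp(\w^*)$. Let $\kc_*$ be the width \eqref{eq:width} of $\w^*$. For $\alpha\in(0,1)$ put
\[
\eta=\sigma\sqrt{L/n}\,\bigl(\sqrt q+\sqrt{2\log(m/\alpha)}\bigr),\qquad
\Delta_*=|\{g\in\bar G:\|\w^*_g\|<3\eta/\mu\}|.
\]

\begin{theorem}\label{thm:linear}
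Suppose Assumption~\ref{ass} holds with $s\ge\bar k+264\kappa\min\{\bar k,2\kc_*+\Delta_*\}/\lambda$, and run MIGA with $\gamma=2\eta/\mu$. With probability at least $1-\alpha$, simultaneously for all operators,
\[
\|\hw-\w^*\|^2\le2\|\bw-\w^*\|^2+32\eta^2\Delta_*/\mu^2,\qquad |\hat G\triangle\bar G|\le17\Delta_* .
\]
Moreover $\mathrm E\|\bw-\w^*\|^2\le\sigma^2q\bar k/(n\mu)$.
\end{theorem}

For fixed $L$, $\mu$ and $\sigma$ this is the rate $(q\bar k+\Delta_*\log m)/n$ of \citet{qian}. Neither the bound nor the definition of a weak group now depends on $\lambda$.

\section{Conclusion}

Deleting groups scale by scale changes the sparsity requirement of greedy selection from a multiple of $\kappa\bar k$ to $\bar k$ plus a multiple of $\kappa\kc$. The operator's freedom enters this extra term and the number of queries, where it is unavoidable, and it does not enter the accuracy of $\hw$ or $\hat G$. When all relevant groups have comparable norms and $\lambda=1$, our requirement has the same order as the best earlier ones. We have not optimized the numerical constants or the dependence on $\eps$, and we report no experiments. Choosing the parameters without bounds on $\mu$ and $\eta$ is left open.

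\begin{thebibliography}{99}\small
\bibitem[Axiotis and Sviridenko(2021)]{arht} Axiotis, K. and Sviridenko, M. (2021). Sparse convex optimization via adaptively regularized hard thresholding. \emph{J. Mach. Learn. Res.} 22. arXiv:2006.14571.
\bibitem[Davenport and Wakin(2010)]{davenport} Davenport, M. and Wakin, M. (2010). Analysis of orthogonal matching pursuit using the restricted isometry property. \emph{IEEE Trans. Inform. Theory} 56.
\bibitem[Feng and Zhang(2019)]{feng} Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. \emph{Ann. Statist.} 47.
\bibitem[Foster et~al.(2015)]{foster} Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. \emph{COLT}.
\bibitem[Herzet et~al.(2016)]{herzet} Herzet, C., Dr\'emeau, A. and Soussen, C. (2016). Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay. \emph{IEEE Trans. Inform. Theory} 62.
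\bibitem[Huang et~al.(2012)]{huang} Huang, J., Breheny, P. and Ma, S. (2012). A selective review of group selection in high-dimensional models. \emph{Statist. Sci.} 27.
\bibitem[Lin et~al.(2026)]{lin} Lin, H., Mirrokni, V. and Woodruff, D. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
\bibitem[Liu et~al.(2014)]{liu} Liu, J., Fujimaki, R. and Ye, J. (2014). Forward-backward greedy algorithms for general convex smooth functions over a cardinality constraint. \emph{ICML}. arXiv:1401.0086.
\bibitem[Qian et~al.(2017)]{qian} Qian, W., Li, W., Sogawa, Y., Fujimaki, R., Yang, X. and Liu, J. (2017). An interactive greedy approach to group sparsity in high dimensions. arXiv:1707.02963.
\bibitem[Shalev-Shwartz et~al.(2010)]{ssz} Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.} 20.
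\bibitem[Shen and Li(2017)]{shen} Shen, J. and Li, P. (2017). Partial hard thresholding: towards a principled analysis of support recovery. \emph{NeurIPS}.
\bibitem[Somani et~al.(2018)]{somani} Somani, R., Gupta, C., Jain, P. and Netrapalli, P. (2018). Support recovery for orthogonal matching pursuit: upper and lower bounds. \emph{NeurIPS}.
\bibitem[Wang et~al.(2014)]{wang} Wang, Z., Liu, H. and Zhang, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. \emph{Ann. Statist.} 42.
\bibitem[Zhang(2010)]{mcp} Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38.
\bibitem[Zhang(2011a)]{foba} Zhang, T. (2011a). Adaptive forward-backward greedy algorithm for learning sparse representations. \emph{IEEE Trans. Inform. Theory} 57.
\bibitem[Zhang(2011b)]{omp} Zhang, T. (2011b). Sparse recovery with orthogonal matching pursuit under RIP. \emph{IEEE Trans. Inform. Theory} 57.
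\bibitem[Zhang(2013)]{multi} Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli} 19. arXiv:1106.0565.
\bibitem[Zhao et~al.(2018)]{zhao} Zhao, T., Liu, H. and Zhang, T. (2018). Pathwise coordinate optimization for sparse learning: algorithm and theory. \emph{Ann. Statist.} 46.
\end{thebibliography}

\appendix
\begin{center}{\Large Supplement}\end{center}

Supplement~\ref{sec:A} proves the general upper bounds, Supplement~\ref{sec:B} gives the constructions, and Supplement~\ref{sec:C} treats the linear model. The two lemmas are in Supplement~\ref{sec:D}. Throughout, a set $S$ is \emph{admissible} if $|S\cup\bar G|\le s-1$, and
\[
\vartheta=\eta/\gamma=\mu-\nu,\qquad
R=\eta\sum_{g\in\bar G:\,a_g<\gamma}a_g=\vartheta\gamma^2W(\gamma).
\]

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:iga}}\label{sec:A}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
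For $t\ge\gamma$ define
\[
V(t)=W(t)+\frac{2R}{\nu t^2}=W(t)+2\Bigl(\frac1\eps-1\Bigr)\frac{\gamma^2}{t^2}W(\gamma).
\]
Then $V(t)\le2\kc/\eps$ and $V(\gamma)=(2/\eps-1)W(\gamma)$.

\emph{Step 1: the end of a round.}
Suppose $S$ is admissible and $d(S)\le\nu^2t^2/(8L)$, that is, $\sqrt{2Ld(S)}\le\nu t/2$. In the upper bound of Lemma~\ref{lem:basic}, terms with $a_g\ge t$ are nonpositive and the others are at most $\nu ta_g/2$. Together with the lower bound of that lemma, this gives
\begin{equation}\label{eq:end}
F(\w^S)-F(\bw)\le\tfrac\nu2t^2W(t),\qquad \|\w^S-\bw\|^2\le t^2V(t).
\end{equation}
Let $K=\{g:\|\w^S_g\|>t/2\}$ and
\[
E=(K\setminus\bar G)\cup\{g\in\bar G\setminus K:a_g\ge t\}.
\]
Each $g\in E$ has $\|\w^S_g-\bw_g\|\ge t/2$. Hence
\begin{equation}\label{eq:E}
|E|\le4V(t).
\end{equation}

\emph{Step 2: the next round.}
We show by induction that each round ends and visits only admissible sets. The empty set is admissible and meets the hypothesis of Step~1 at $t_0$. Consider round $i$, and write $t=t_{i-1}$ and $\tau=t_i\ge t/2$. By induction, Step~1 applies at level $t$ to the set entering the round. The backward step produces the set $K$ of Step~1, which is admissible.

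Suppose $T$ forward steps have been made in this round, through admissible sets $K=S_0\subset\dots\subset S_T$. Put $x_j=\sqrt{2Ld(S_{j-1})}$, so that $x_j>\nu\tau/2$. By \eqref{eq:sandwich} and the operator's rule, step $j$ lowers $F$ by at least $\lambda x_j^2/(2L)$. Apply the upper bound of Lemma~\ref{lem:basic} to $S_{l-1}$ and the lower bound to $S_T$. For $1\le l\le T$ we obtain
\[
\frac{\lambda}{2L}\sum_{j=l}^Tx_j^2\le F(\w^{S_{l-1}})-F(\w^{S_T})
\le\sum_{g\in\bar G\setminus K}\Bigl(a_gx_l-\frac\nu2a_g^2\Bigr)_++R .
\]
Lemma~\ref{lem:count} now yields
\[
T\le\frac{4\kappa}{\lambda\eps}\Bigl(\sum_{g\in\bar G\setminus K}\min\Bigl\{1,\frac{2a_g}\tau\Bigr\}+\frac{2R}{\nu\tau^2}\Bigr).
\]
In the sum, groups with $a_g\ge t$ contribute at most $|E\cap\bar G|$, and the others at most $4W(t)$. The last term is at most $4\cdot2R/(\nu t^2)$. So the parenthesis is at most $|E\cap\bar G|+4V(t)$. Since $K\setminus\bar G=E\setminus\bar G$ and $4\kappa/(\lambda\eps)\ge1$, \eqref{eq:E} gives
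\begin{equation}\label{eq:round}
|S_T\setminus\bar G|\le|K\setminus\bar G|+T\le\frac{32\kappa}{\lambda\eps}V(t_{i-1})\le\frac{64\kappa\kc}{\lambda\eps^2}.
\end{equation}
As $\kappa\kc/(\lambda\eps^2)\ge1$, condition \eqref{eq:new} implies $|S_T\cup\bar G|\le s-2$. A further forward step therefore leads to an admissible set. It follows that \eqref{eq:round} holds throughout the round, and the round ends. This completes the induction.

\emph{Step 3: the number of steps.}
For each $g$, the sum of $a_g/t_i$ over those $i\le J$ with $t_i>a_g$ is at most $2$. Also $\sum_{i=0}^J\gamma^2/t_i^2\le4/3$. Thus
\[
\sum_{i=0}^JV(t_i)\le2\bar k+\frac83\Bigl(\frac1\eps-1\Bigr)\bar k\le\frac{3\bar k}\eps .
\]
With \eqref{eq:round}, this proves the first claim.

\emph{Step 4: the output.}
Apply Step~1 to the final set with $t=\gamma$. The second claim follows from \eqref{eq:end}. Every element of $\hat G\triangle\bar G$ lies in $E$ or is a relevant group with $a_g<\gamma$, so \eqref{eq:E} gives $|\hat G\triangle\bar G|\le\Delta+8W(\gamma)/\eps$. The bound on $\supp(\hw)\setminus\bar G$ is \eqref{eq:round} for the last round, where $t_J=\gamma$. Finally, by $P\ge0$, \eqref{eq:end} and \eqref{eq:pen},
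\begin{align*}
Q(\hw)-Q(\bw)&\le F(\hw)-F(\bw)+\sum_{g\in\bar G}\bigl(P(a_g)-P(\|\hw_g\|)\bigr)\\
&\le\frac\nu2\gamma^2W(\gamma)+R+\frac\vartheta2\gamma^2V(\gamma)
=\Bigl(\frac1\eps-\frac12\Bigr)\mu\gamma^2W(\gamma).\qedhere
\end{align*}
\end{proof}

We now recall IGA. It starts from $S=\emptyset$ and always keeps the minimizer $\w$ of $Q$ on $S$. Its scores are \eqref{eq:score} with $Q$ in place of $F$, and it stops when $d(S)<\delta$. Otherwise the operator adds a group with score at least $\lambda d(S)$. The decrease of $Q$ after refitting is stored as $\delta^{(k)}$, where $k$ is the new size of $S$. A backward phase follows. While setting some selected group to zero raises $Q$ by less than $\delta^{(|S|)}/2$, the cheapest such group is deleted and $\w$ is refitted.

\begin{proof}[Proof of Theorem~\ref{thm:iga}]
For an admissible $S$ with refit $\w$, put $D=\|\w-\bw\|^2$, $N=|S\setminus\bar G|$ and $x=\sqrt{2Ld(S)}$. Then
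\begin{equation}\label{eq:iga}
\frac\mu2D-\eta\sqrt{ND}\le Q(\w)-Q(\bw)\le\psi(x):=\sum_{g\in\bar G}\Bigl(a_gx-\frac\mu2a_g^2\Bigr)_+ .
\end{equation}
The left inequality follows from \eqref{eq:rsc} at $\bw$ and the Cauchy--Schwarz inequality, since $\nabla_gQ(\bw)=\mathbf 0$ on $\bar G$. The right one is the upper bound of Lemma~\ref{lem:basic} with zero penalty; that bound does not use the size of $\nabla Q(\bw)$.

When $|S|=k$, let $\bv_i$, for $i\le k$, be the iterate from which the latest forward step to size $i$ was taken. Let $x_i$ be its value of $x$, and let $\bv_{k+1}=\w$. Then
\begin{equation}\label{eq:stack}
Q(\bv_i)-Q(\bv_{i+1})\ge\delta^{(i)}\ge\frac{\lambda x_i^2}{2L}\ge\lambda\delta\qquad(1\le i\le k).
\end{equation}
Indeed, a forward step appends one such relation. A deletion at size $k$ produces an iterate with criterion below $Q(\bv_k)-\delta^{(k)}/2$. This iterate replaces $\bv_k$, and the relations for $i<k$ are preserved.

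Let $B=(\kappa/\lambda)\min\{5\bar k,28\kappa\kc\}$. We claim that $N\le B$ at the end of each backward phase. If this held at the earlier phase ends, every set so far has at most $B+1$ irrelevant groups and is admissible. Consider the current phase end, with $k=|S|\ge1$.

First, \eqref{eq:iga} gives $Q(\bw)-Q(\w)\le\eta^2k/(2\mu)\le\lambda\delta k/16$. Summing \eqref{eq:stack} and using \eqref{eq:iga} at $\bv_l$,
\[
\frac\lambda{2L}\sum_{i=l}^kx_i^2\le\psi(x_l)+\frac{\lambda\delta k}{16}\qquad(1\le l\le k).
\]
Lemma~\ref{lem:count}, with $\mu$ in place of $\nu$ and $\mu\tau/2=\sqrt{2L\delta}$, gives $k\le4\kappa\bar k/\lambda+k/16$. Hence $N\le k\le5\kappa\bar k/\lambda$.

Second, no further deletion is possible, so \eqref{eq:smooth} gives $L\|\w_g\|^2\ge\delta^{(k)}$ for $g\in S$. Thus $N\le LD/\delta^{(k)}\le LD/(\lambda\delta)$, and $\eta\sqrt{ND}\le\mu D/\sqrt8$. By \eqref{eq:iga},
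\begin{equation}\label{eq:seven}
\mu D/7\le Q(\w)-Q(\bw).
\end{equation}
The definition of the width gives $\psi(x)\le2x^2\kc/\mu$. Therefore
\[
Q(\w)-Q(\bw)\le Q(\bv_k)-Q(\bw)\le2x_k^2\kc/\mu\le4\kappa\kc\delta^{(k)}/\lambda .
\]
It follows that $N\le LD/\delta^{(k)}\le28\kappa^2\kc/\lambda$, and the claim is proved.

The quantity $Q(\w)+\frac12\sum_{i\le|S|}\delta^{(i)}$ falls by at least $\lambda\delta/2$ at each forward step and does not rise at a deletion. It is bounded below because there are finitely many refits. So IGA terminates.

At termination $x^2\le2L\delta$. Only the groups counted by $\Delta'$ contribute to $\psi(x)$, each by at most $\kappa\delta$, so $Q(\w)-Q(\bw)\le\kappa\delta\Delta'$. Inequality \eqref{eq:seven} also holds when $S=\emptyset$, and it gives $D\le7\kappa\delta\Delta'/\mu$. Finally $N\le LD/(\lambda\delta)\le7\kappa^2\Delta'/\lambda$ and $|\bar G\setminus S|\le\Delta'+\mu D/(8\kappa\delta)\le2\Delta'$.
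\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and \ref{thm:sep}}\label{sec:B}

Irrelevant columns correlated with the response are a standard way to mislead greedy methods; compare \citet{foster} and \citet{somani}. We use the following version. Let $\be_1,\dots,\be_{\bar k},\bu_1,\dots,\bu_N$ be orthonormal, let $\bv$ be a unit vector in the span of the $\be_i$, and let $0<\rho^2\le1/2$. The design $X(\bv,\rho)$ has relevant columns $\be_i$ and decoy columns $\rho\bv+\sqrt{1-\rho^2}\,\bu_l$. We take $Q(\w)=\frac12\|\y-X\w\|^2$. The columns have unit norm, so $L=1$, and the gain of a column is half its squared inner product with the residual.

Consider the Gram matrix of all relevant columns and $r\le s$ decoys. Each of its eigenvalues is $1$, $1-\rho^2$, or an eigenvalue of
\[
\begin{pmatrix}1&\rho\sqrt r\\ \rho\sqrt r&\rho^2r+1-\rho^2\end{pmatrix}.
\]
The smaller eigenvalue of this matrix is at least its determinant divided by its trace, which is $(1-\rho^2)/(2-\rho^2+\rho^2r)$. Hence Assumption~\ref{ass} holds with
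\begin{equation}\label{eq:kappa}
\kappa=3+2\rho^2\min(s,N),
\end{equation}
and with any larger $\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $k_2=\sup_{t>0}\sum_{a_i<t}a_i^2/t^2=\max_j\sum_{i\ge j}a_i^2/a_j^2$, and fix a maximizing $j$. For $a<t$ we have $a=a^2/t+\int_a^ta^2u^{-2}du$. Summing over $a_i<t$ gives $tW(t)\le2k_2t$, so $k_2\ge\kc/2$.

Put $\y=\sum_ia_i\be_i$, $\mathbf z=\sum_{i\ge j}a_i\be_i$ and $\rho^2=2\lambda/\kc$, and use the design $X(\mathbf z/\|\mathbf z\|,\rho)$. By \eqref{eq:kappa} we may take $\kappa=3+4\lambda s/\kc$. Then $s\ge\bar k+\kappa\kc/(5\lambda)$ whenever $s\ge5\bar k+3\kc/\lambda$.

Suppose $S$ contains none of $j,\dots,\bar k$ and omits decoy $l$. For any $\w$ supported in $S$, the residual is orthogonal to $\bu_l$. Its projection on the span of $\be_j,\dots,\be_{\bar k}$ is $c\mathbf z$ for some scalar $c$. Each of the groups $j,\dots,\bar k$ thus has gain at most $c^2a_j^2/2$, while decoy $l$ has gain
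\[
\rho^2c^2\|\mathbf z\|^2/2=\rho^2k_2c^2a_j^2/2\ge\lambda c^2a_j^2/2 .
\]
If one of $j,\dots,\bar k$ has the largest gain, the operator picks decoy $l$. Otherwise it picks a group with the largest gain. As long as $|S|<N$, none of $j,\dots,\bar k$ ever enters.

(b) Take $\bar k$ mutually orthogonal copies of the design with one relevant column, $N$ decoys and $\rho^2=\lambda$. Let $\y=\sum_ia_i\be_i$. By \eqref{eq:kappa}, $\kappa=3+2\lambda N$ is valid for all $s$. If $\be_i$ and one of its decoys are both outside $S$, the gain of the decoy is exactly $\lambda$ times that of $\be_i$. The operator takes a group with the largest gain, except that it substitutes a decoy outside $S$ for a relevant group whenever that group has one. So $\be_i$ enters only after all its decoys have entered. There are $\bar kN=(\kappa-3)\bar k/(2\lambda)$ decoys in total.

(c) Let $Q(\w)=\frac\mu2\|\w-\mathbf z\|^2$, where $\mathbf z$ has $\bar k-\Delta$ groups of norm $\gamma$ and $2\Delta$ groups of norm $\eta/\mu$. Split the latter into two halves. Each half, together with the large groups, defines a target with the stated properties. The two supports differ in $2\Delta$ groups, and the two targets are at squared distance $2\Delta\eta^2/\mu^2$. The triangle inequality gives both claims.
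\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Use $X(\bv,\rho)$ with $\bv=\bar k^{-1/2}\sum_i\be_i$ and $\rho=1/50$. By \eqref{eq:kappa}, the right side of \eqref{eq:new} is at most $\bar k+528(3+s/1250)\le\bar k+1584+s/2$. This is at most $s$ when $s=2\bar k+3200$.

For $1\le r\le N$, let $\mathbf h$ equal $\bar k^{-1/2}$ on each relevant column, $-50/r$ on $r$ decoys, and zero elsewhere. Then $\|\mathbf h_{\bar G}\|=1$ and $\|X\mathbf h\|^2\le2500/r$. Also $\|\mathbf h_{G\setminus\bar G}\|_1=50\le\sqrt{\bar k}=\|\mathbf h_{\bar G}\|_1$. Taking $r=N$ proves the third claim. For $2\bar k\le s\le\bar k+N$, taking $r=s-\bar k\ge s/2$ shows that every valid $\kappa$ is at least $s/5000$. Then $\kappa\bar k>s$, which proves the second claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{sec:C}

\begin{proof}
For $g\notin\bar G$, the vector $\nabla_gQ(\bw)$ is centered Gaussian with covariance at most $\sigma^2(L/n)I$. On $\bar G$, the vector $\bw-\w^*$ is centered Gaussian with nonsingular covariance at most $\sigma^2I/(n\mu)$. This gives the bound on the expectation, and shows that $\supp(\bw)=\bar G$ almost surely.

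By Gaussian concentration, a centered Gaussian vector of dimension at most $q$ and covariance at most $v^2I$ has norm above $v(\sqrt q+\sqrt{2x})$ with probability at most $e^{-x}$. Take a union bound over the $m$ groups. With probability at least $1-\alpha$,
\[
\|\nabla Q(\bw)\|_{G,\infty}\le\eta,\qquad\|\bw-\w^*\|_{G,\infty}\le\eta/\sqrt{L\mu}\le\eta/\mu .
\]
On this event, a relevant group not counted by $\Delta_*$ has $a_g\ge\gamma$ and $\frac23\|\w^*_g\|\le a_g\le\frac43\|\w^*_g\|$. Thus $\Delta\le\Delta_*$. These groups contribute at most $\frac43\cdot\frac32\kc_*$ to any $W(t)$, and each remaining group contributes at most one. Hence $\kc\le\min\{\bar k,2\kc_*+\Delta_*\}$. Theorem~\ref{thm:main} with $\eps=1/2$ gives $\|\hw-\bw\|^2\le16\eta^2\Delta_*/\mu^2$ and $|\hat G\triangle\bar G|\le17\Delta_*$, and the result follows.
\end{proof}

\section{Lemmas and Proofs}\label{sec:D}

The first lemma is a penalized form of the usual progress inequality for fully corrective greedy methods \citep{ssz,omp}. We keep a separate term for each missing group.

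\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass}, for $|S|\le s$ the refit $\w^S$ exists, is unique and lies in $\mathcal D$. If $S$ is admissible and $x=\sqrt{2Ld(S)}$, then
\[
\frac\nu2\|\w^S-\bw\|^2-R\ \le\ F(\w^S)-F(\bw)\ \le\sum_{g\in\bar G\setminus S}\Bigl(a_gx-\frac\nu2a_g^2\Bigr).
\]
Moreover, for every $\w$,
\begin{equation}\label{eq:pen}
\sum_{g\in\bar G}\bigl(P(a_g)-P(\|\w_g\|)\bigr)\le R+\frac\vartheta2\sum_{g\in\bar G}\|\w_g-\bw_g\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $P(b)+\vartheta b^2/2$ has derivative $\max(\eta,\vartheta b)$. So $C(\bv)=P(\|\bv\|)+\vartheta\|\bv\|^2/2$ is convex, and
\begin{equation}\label{eq:P}
\eta b-\vartheta b^2/2\le P(b)\le\eta b\qquad(b\ge0).
\end{equation}
The set of $\w\in\mathcal D$ supported in $S$ is closed and convex. It is bounded, by \eqref{eq:rsc} at $\mathbf 0$. On this set $F=Q-\frac\vartheta2\|\cdot\|^2+\sum_gC(\w_g)$ is $\nu$-strongly convex, and outside $\mathcal D$ we have $F\ge Q>F(\mathbf 0)$. This proves the first statement.

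If $a_g<\gamma$, then $P(a_g)-P(\|\w_g\|)\le\eta a_g$. If $a_g\ge\gamma$, this difference equals $\frac\vartheta2(\gamma-\|\w_g\|)_+^2$, which is at most $\frac\vartheta2\|\w_g-\bw_g\|^2$. Summing proves \eqref{eq:pen}.

Now write $\w=\w^S$ and $D=\|\w-\bw\|^2$. Since $\nabla_gQ(\bw)=\mathbf 0$ on $\bar G$, \eqref{eq:rsc} at $\bw$ gives
\[
F(\w)-F(\bw)\ge\frac\mu2D+\sum_{g\notin\bar G}\bigl(P(\|\w_g\|)-\eta\|\w_g\|\bigr)-\sum_{g\in\bar G}\bigl(P(a_g)-P(\|\w_g\|)\bigr).
\]
By \eqref{eq:P} and \eqref{eq:pen}, the right side is at least $\frac\mu2D-\frac\vartheta2D-R$. This is the lower bound.

For the upper bound, \eqref{eq:rsc} at $\w$ gives $F(\bw)-F(\w)\ge\frac\mu2D+\sum_{g\in S\cup\bar G}I_g$, where
\[
I_g=\langle\nabla_gQ(\w),\bw_g-\w_g\rangle+P(\|\bw_g\|)-P(\|\w_g\|).
\]
For $g\in S$, optimality of $\w$ says that $\vartheta\w_g-\nabla_gQ(\w)$ is a subgradient of $C$ at $\w_g$. The subgradient inequality at $\bw_g$ rearranges to $I_g\ge-\frac\vartheta2\|\bw_g-\w_g\|^2$. For $g\in\bar G\setminus S$ we have $\w_g=\mathbf 0$, and $\|\nabla_gQ(\w)\|\le\eta+x$ by \eqref{eq:sandwich}. Then \eqref{eq:P} gives $I_g\ge-a_gx-\frac\vartheta2a_g^2$. Adding these bounds,
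\[
F(\w)-F(\bw)\le x\sum_{g\in\bar G\setminus S}a_g-\frac\nu2D .
\]
It remains to use $D\ge\sum_{g\in\bar G\setminus S}a_g^2$.
\end{proof}

The second lemma counts forward steps without reference to the starting value of the criterion. A group far below the current scale is charged only in proportion to its norm, which is how the width enters.

\begin{lemma}\label{lem:count}
Let $M\subset\bar G$, let $c,\nu,\tau>0$ and $r\ge0$, and put $\psi(x)=\sum_{g\in M}(a_gx-\nu a_g^2/2)_+$. Suppose $x_1,\dots,x_T\ge\nu\tau/2$ satisfy $c\sum_{j=l}^Tx_j^2\le\psi(x_l)+r$ for $1\le l\le T$. Then
\[
T\le\frac2{c\nu}\Bigl(\sum_{g\in M}\min\Bigl\{1,\frac{2a_g}\tau\Bigr\}+\frac{2r}{\nu\tau^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $x_*=\nu\tau/2$. For every $x\ge x_*$,
\[
c\sum_{j:\,x_j\le x}x_j^2\le\psi(x)+r .
\]
This is clear if the sum is empty. Otherwise, apply the hypothesis to the first index $l$ with $x_l\le x$, and use that $\psi$ is nondecreasing. Multiply by $2x^{-3}$ and integrate over $[x_*,\infty)$. Each $j$ contributes exactly $c$ on the left, so
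\[
cT\le\frac r{x_*^2}+\sum_{g\in M}\int_{x_*}^\infty\frac{2(a_gx-\nu a_g^2/2)_+}{x^3}\,dx .
\]
Each integral is at most its value over $[\nu a_g/2,\infty)$, which is $2/\nu$. It is also at most $\int_{x_*}^\infty2a_gx^{-2}dx=4a_g/(\nu\tau)$. Since $r/x_*^2=4r/(\nu\tau)^2$, the lemma follows.
\end{proof}

\end{document}
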